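# On Multicommodity Flow under a Fixed Coupling Rule: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify multicommodity flow problems by the rule that couples the commodities on an arc. The rule is fixed, while the network and the supplies at all its nodes form the input. For fractional flows, a rule is a finite set of rational polyhedral convex cost functions whose epigraphs contain no line. We prove that either a change of basis separates the problem into ordinary minimum cost flow problems, or general linear programming reduces to it in linear time. For integer flows and arbitrary cost functions with finite domains, the problem is either separable convex in a lattice basis or NP-hard.

We also classify the airplane problem of Verweij, Aardal and Kant for every fixed set of loading configurations. Its LP relaxation reduces to minimum cost flow if the convex hull of the configurations is a simplex or, for symmetric costs, a cross-polytope. In all other cases it is as hard as linear programming. The integer problem is polynomial for affinely independent configurations and, for symmetric costs, for the vertex set of a cross-polytope with or without its centre. In all other cases it is NP-hard.

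## 1 Introduction

Verweij, Aardal and Kant [VAK97] studied a flow problem in which aircraft carry prescribed combinations of parts and trailers. They explained why augmenting paths and preflow-push do not carry over to it, and asked whether any combinatorial flow algorithm does. They also argued that the integer problem is unlikely to be polynomial, and asked for strong valid inequalities.

Behind these questions lies a general one: *which ways of coupling commodities keep a flow problem as easy as single-commodity flow?* We answer it for two broad classes of cost functions and for every fixed set of loading configurations.

**Problem description.** Let $\Gamma$ be a fixed finite set of functions on $\mathbb R^r$ that may take the value $\infty$. An instance of Flow($\Gamma$) is a digraph with supplies $b_i\in\mathbb Q^r$ at its nodes. Each arc $e$ has a function $\varphi_e\in\Gamma$, a weight $c_e>0$ and a size $u_e>0$. The problem is

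$$\min\sum_e c_e\,\varphi_e(f_e/u_e)\quad\text{subject to}\quad f(\delta^{\rm out}(i))-f(\delta^{\rm in}(i))=b_i\ \text{ for all } i. \tag{1}$$

We assume throughout that the epigraph of each $\varphi\in\Gamma$ is a nonempty rational polyhedron containing no line.

In the integer problem IFlow($\Gamma$) we require $f_e\in\mathbb Z^r$ and $u_e=1$. Here $\Gamma$ consists of arbitrary functions $\mathbb Z^r\to\mathbb Q\cup\{\infty\}$ with finite nonempty domains, the domain being the set where a function is finite.

In the airplane problem, a loading configuration is a vector $(1,p)\in\mathbb Z^d$. The first coordinate counts the aircraft, and we call $p$ the *load*. Let $P\subset\mathbb Z^{d-1}$ be the fixed finite set of admissible loads. An instance is a digraph with costs $c_e\ge0$ and cargo supplies $\beta_i$. A *plan* specifies a number $x_{ep}\geq 0$ of flights for every arc $e$ and load $p$. The problem is

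$$\text{(LPA)}\qquad\min\sum_{e,p}c_ex_{ep}\quad\text{subject to}\quad\sum_{e\in\delta^{\rm out}(i),\,p}x_{ep}(1,p)-\sum_{e\in\delta^{\rm in}(i),\,p}x_{ep}(1,p)=(0,\beta_i)\ \text{ for all } i.$$

Problem IPA also requires $x$ to be integer. The costs are *symmetric* if every arc has a reverse arc of the same cost. In a *loading configuration graph* each arc admits one designated load from $P$, and we ask only for a feasible fractional plan. Since the aircraft circulate, translating $P$ changes none of these problems.

The formulation in [VAK97] uses a complete cost matrix. Passing to shortest path distances preserves the optimum, so our NP-hardness results also hold in that formulation. Statements about linear size refer to the digraph.

**Results.** We call a problem *LP-complete* if linear programming reduces to it in linear time, for exact as well as approximate solutions (Definition 2.1). Theorem 3.3 states that Flow($\Gamma$) is LP-complete unless a single change of basis makes all functions in $\Gamma$ separable. Theorem 4.4 is the corresponding statement for IFlow($\Gamma$) and NP-hardness.

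The airplane problem has further easy cases, because its aircraft supplies are zero. Call $P$ a *cross* if it consists of points $o\pm v_1,\dots,o\pm v_k$, with $v_1,\dots,v_k$ linearly independent, possibly together with the centre $o$. A *cross-polytope* is the convex hull of a cross. Theorems 5.1, 5.4 and 6.3 give the following classification.

| Problem | Easy case | All other $P$ |
|---|---|---|
| Feasibility in loading configuration graphs | $P$ affinely independent | LP-complete |
| LPA, general costs | $\operatorname{conv}P$ a simplex | LP-complete |
| LPA, symmetric costs | $\operatorname{conv}P$ a simplex or cross-polytope | LP-complete |
| IPA, general costs | $P$ affinely independent | NP-hard |
| IPA, symmetric costs | $P$ affinely independent or a cross | NP-hard |

Each easy case needs at most $d$ minimum cost flows and at most one minimum $T$-join. For example, take one cargo type and capacity $Q$, so that $P=\{0,\dots,Q\}$. With general costs IPA is NP-hard from $Q=2$ onwards. With symmetric costs it is polynomial for $Q=2$ and NP-hard from $Q=3$ onwards.

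**Related literature.** Individual coupling rules have a long history. Undirected two-commodity flow is easy [Hu63], because passing to the sum and difference of the two flows separates them [Sak73]. It has integer solutions under an Euler condition [RW66]. Our algorithm for crosses combines these ideas with $T$-joins [EJ73]. Integer two-commodity flow is NP-complete in general [EIS76].

Itai [Ita78] reduced linear programming to directed two-commodity flow. Ding, Kyng and Zhang [DKZ22] made this reduction nearly linear and stable under errors. Theirs is the closest earlier result, and Definition 2.1 is modelled on it. In our terms it concerns the indicator function of a triangle. By contrast, single-commodity minimum cost flow with polynomially bounded integer data takes almost linear time [CKL+22].

Our reductions start from three-way transportation systems, whose universality is due to De Loera and Onn [DO06]. Průša and Werner [PW19] gave nearly linear reductions to several related LP relaxations. Lemma 2.3 is a variant of these constructions, included to supply the error bound we need.

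Dichotomies are known for minimum 0-extension [Kar98, Hir16] and for valued constraint satisfaction (see [TŽ16, KKR17]). The latter allow a variable to occur in any number of constraints, whereas a flow variable occurs in just two conservation constraints. Petrache and Züst [PZ18] classify the normed coefficient groups for which optimal transport does not branch. Debgupta, Skutella and Warode [DSW26] study how the network topology governs directed multiflows. We are not aware of an earlier complexity classification over all coupling rules of the kinds considered here.

Section 2 prepares the reductions. Sections 3 and 4 treat general fractional and integer flows, and Sections 5 and 6 treat LPA and IPA. Section 7 draws the consequences for combinatorial algorithms. Constants in $O(\cdot)$ may depend on $\Gamma$ or $P$.

## 2 Linear Programs as Three-Way Systems

Consider a system with integer coefficients

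$$Aw=a,\qquad 0\le w\le1. \tag{2}$$

Its size $N$ is the number of rows and columns plus the total bit length of the nonzero entries. Let $\Lambda$ be the largest $\ell_1$-norm of a row of $[A\mid a]$.

Solving any linear program exactly reduces to a system (2) of proportional size. By duality it suffices to solve $Aw=a$, $w\ge0$. By Cramer's rule, a basic solution has entries at most the product of the nonzero row norms, which is at most $2^N$. We therefore multiply $a$ by a new variable and fix that variable to $2^{-N}$ by $N$ halving equations.

**Definition 2.1** *A flow problem is* LP-complete *if from any system (2) one can construct in $O(N)$ steps an instance with $O(N)$ arcs and a number $Z$, all numbers having $O(\log N)$ bits, with the following properties.*

*(a) Every feasible flow costs at least $Z$. If (2) is solvable, some feasible flow costs exactly $Z$.*

*(b) Suppose a flow costs at most $Z+\eta$ and violates the conservation constraints by at most $\eta$ in total. Then $O(N)$ arithmetic operations yield a vector $0\le w\le1$ with $\|Aw-a\|_\infty=O(\Lambda N\eta)$.*

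The case $\eta=0$ gives an exact reduction. Moreover, an algorithm with running time $m^\gamma\operatorname{polylog}(m/\eta)$ on $m$ arcs, where $\gamma\ge1$, would solve (2) to accuracy $\epsilon$ in time $N^\gamma\operatorname{polylog}(N\Lambda/\epsilon)$.

**Definition 2.2** *A* three-way system *consists of a finite set $H$, three partitions $\mathcal R_1,\mathcal R_2,\mathcal R_3$ of $H$ into* rows*, and a nonnegative integer $t_R$ for each row of each partition. The* error *of $z\in\mathbb R^H_{\ge0}$ is $\sum_R|z(R)-t_R|$. A* solution *is such a vector with error zero.*

**Lemma 2.3** *From (2) one can construct in $O(N)$ steps a three-way system with $|H|=O(N)$ in which the $t_R$ of each partition sum to $|H|/2$. If (2) is solvable, this system has a solution in $[0,1]^H$. Any $z\ge0$ with error $\eta$ yields a vector $0\le w\le1$ with $\|Aw-a\|_\infty=O(\Lambda N\eta)$, where each $w_j$ is $\min(z_h,1)$ for a specified $h$.*

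*Proof.* Introduce two variables constrained to equal $0$ and $1$. Write each nonzero equation of (2) with nonnegative coefficients on both sides, using the second variable for the constant term. Let $2^B$ be the least power of two that is at least the norm of this row.

Expand the coefficients on one side in binary, obtaining terms of the form $2^sx$. For $s=0,\dots,B-1$, pair up the terms of weight $2^s$, adding a term with the zero variable if their number is odd. Replace each pair $2^sx+2^sx'$ by $2^{s+1}x''$, where $x''$ is a new variable constrained by $2x''=x+x'$.

Each stage rounds the total weight up to a multiple of $2^{s+1}$. Hence a nonempty side ends as $2^B$ times one variable, and for an empty side we use the zero variable. We equate the variables obtained from the two sides. Every replacement removes one term, so there are $O(N)$ constraints in total. Every new variable is an average of earlier ones and so lies in $[0,1]$.

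Write $\bar x=1-x$, and add the trivial constraints $w_j+\bar w_j=1$ so that every variable occurs. Each constraint now says that a sum of at most four literals equals an integer. For instance, $2x''=x+x'$ becomes $x''+x''+\bar x+\bar x'=2$.

If $x$ has $\mu$ occurrences, put elements $x^1,\bar x^1,\dots,x^\mu,\bar x^\mu$ into $H$. The three partitions are as follows.

- The rows of $\mathcal R_1$ are the pairs $\{x^s,\bar x^s\}$, with $t_R=1$.
- The rows of $\mathcal R_2$ are the pairs $\{\bar x^s,x^{s+1}\}$, taken cyclically, with $t_R=1$.
- Each constraint gives two rows of $\mathcal R_3$. The first is the constraint itself, with the $s$-th occurrence of $x$ represented by $x^s$ or $\bar x^s$. The second consists of the complementary elements, and its right-hand side is the length of the constraint minus the original right-hand side.

The claims about the $t_R$ and about solvability follow directly. Suppose now that $z$ has error $\eta$, and give $x$ the value $z_{x^1}$. Walking around its cycle shows that every $z_{x^s}$ is within $\eta$ of $x$, and every $z_{\bar x^s}$ is within $\eta$ of $1-x$. Thus each constraint holds to within $5\eta$. An equation of (2) is a combination of $O(N)$ constraints with multipliers $O(\Lambda)$. Finally, truncation at $1$ changes each $w_j$ by at most $\eta$. □

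For NP-hardness we use three-dimensional matching [Kar72]. It asks for a 0/1 solution of a three-way system in which all $t_R$ equal $1$ and the three partitions have equally many rows.

All our reductions are built on one graph. For $q\ge3$, put $\mathcal R_i=\mathcal R_1$ for $3<i\le q$. The *hub network of order $q$* has a *hub* for each $h\in H$ and a *terminal* $(i,R)$ for each $i\le q$ and $R\in\mathcal R_i$. Terminal $(i,R)$ is joined to every $h\in R$ by a *leg of class $i$*. Thus every hub has exactly one leg of each class.

## 3 Fractional Flows

Call $\Gamma$ *separable* if there is a basis of $\mathbb R^r$ in whose coordinates every $\varphi\in\Gamma$ is a sum of functions of one coordinate. In Section 3.1 we give a geometric test for this property. In Section 3.2 we turn every failure of the test into a reduction.

### 3.1 Edges of a Cost Function

An *edge* of $\varphi$ is a one-dimensional set of the form $\arg\min_f(\varphi(f)-y\cdot f)$. Equivalently, it is the projection of a non-vertical edge of the epigraph. The edges of a sum of functions of one coordinate are parallel to the axes. The converse also holds.

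**Lemma 3.1** *If every edge of $\varphi$ is parallel to a coordinate axis, then $\varphi$ is a sum of functions of one coordinate.*

*Proof.* Consider the conjugate $\varphi^*(y)=\sup_f(y\cdot f-\varphi(f))$. The epigraph of $\varphi$ contains no line, so the domain $D$ of $\varphi^*$ has nonempty interior.

The linear function $(f,t)\mapsto t-y\cdot f$ is bounded below on the epigraph if and only if it decreases along no unbounded edge. In that case it attains its minimum at a vertex, and a given vertex is optimal if and only if the function decreases along no edge leaving it. Each of these edge conditions is either void or a bound on a single coordinate of $y$. Hence $D$ is a box, possibly unbounded, and is covered by finitely many boxes on which $\varphi^*$ is affine.

Cut $D$ into a grid by all hyperplanes bounding these boxes. If two grid cells share a facet orthogonal to axis $j$, their affine functions agree on that facet. Their gradients therefore differ only in coordinate $j$. Two cells with the same projection on axis $i$ are connected by such steps with $j\ne i$. So $\partial\varphi^*/\partial y_i$ depends only on $y_i$. It follows that $\varphi^*$ is a sum of functions of one coordinate, and the same holds for $\varphi=\varphi^{**}$. □

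Consequently, $\Gamma$ is separable if and only if the distinct edge directions of its members are linearly independent.

### 3.2 Dependent Edge Directions

**Lemma 3.2** *If the edge directions of $\Gamma$ are linearly dependent, then Flow($\Gamma$) is LP-complete, even with all $c_e=u_e=1$.*

*Proof.* Choose a minimal dependent set of directions $v_1,\dots,v_q$, where $v_i$ is the direction of an edge $E_i$ of $\varphi_i\in\Gamma$. No two are parallel, so $q\ge3$. Rescale them by nonzero rationals so that $\sum_iv_i=0$. Any $q-1$ of them are independent.

After multiplying all $v_i$ by one small rational of suitable sign, we can choose rational points $s_i$ with $[s_i,s_i+v_i]\subseteq E_i$ and with $s_1$ an endpoint of $E_1$. Choose rational $y_i$ and $m_i$ such that
$$\psi_i(f)=\varphi_i(f)-y_i\cdot f-m_i$$
is nonnegative and vanishes exactly on $E_i$.

Hoffman's theorem [Hof52] bounds the distance to the solution set of a fixed solvable linear system by a constant times the largest violation. It gives
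$$\operatorname{dist}(f,E_i)=O(\psi_i(f)).\tag{3}$$

Take the hub network of order $q$ for the system of Lemma 2.3. Direct the legs towards the hubs and give the legs of class $i$ the function $\varphi_i$. The supplies are
$$b_{(i,R)}=|R|s_i+t_Rv_i,\qquad b_h=-\sum_is_i.$$
Let $f_{ih}$ be the flow on the leg of class $i$ at $h$. Conservation at the terminals fixes $\sum_hf_{ih}$. Hence a feasible flow costs $Z+\sum_{i,h}\psi_i(f_{ih})$, where
$$Z=\sum_i\Big(|H|m_i+y_i\cdot\sum_{R\in\mathcal R_i}b_{(i,R)}\Big).$$
A solution $z\in[0,1]^H$ gives the feasible flow $f_{ih}=s_i+z_hv_i$ of cost $Z$. This proves (a).

Now take a flow as in (b). Then $\sum\psi_i(f_{ih})=O(\eta)$. Move each $f_{ih}$ to the nearest point $s_i+\zeta_{ih}v_i$ of $E_i$. By (3), the total violation of conservation remains $O(\eta)$. Put $z_h=\zeta_{1h}$, which is nonnegative because $s_1$ is an endpoint. Up to sign, the violation at hub $h$ is
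$$\sum_i\zeta_{ih}v_i=\sum_{i\ge2}(\zeta_{ih}-z_h)v_i.$$
Since $v_2,\dots,v_q$ are independent, $\sum_{i,h}|\zeta_{ih}-z_h|=O(\eta)$. The violation at terminal $(i,R)$ is $(\sum_{h\in R}\zeta_{ih}-t_R)v_i$. Thus $z$ has error $O(\eta)$, and Lemma 2.3 gives (b). □

**Theorem 3.3** *Let $\Gamma$ be a finite set of rational polyhedral convex functions on $\mathbb R^r$ whose epigraphs are nonempty and contain no line. If $\Gamma$ is separable, then Flow($\Gamma$) on $m$ arcs reduces to $r$ minimum cost flow problems on $O(m)$ arcs. Otherwise it is LP-complete.*

*Proof.* In the separable case, extend the edge directions to a rational basis. By Lemma 3.1, problem (1) splits into one problem per coordinate. Each has convex piecewise linear arc costs with $O(1)$ pieces, which parallel arcs represent. The other case is Lemma 3.2. □

The test is easy to apply.

- Directed two-commodity feasibility uses the indicator of a triangle, which has three edge directions in the plane. It is LP-complete.
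- Undirected $k$-commodity feasibility uses the indicator of the $\ell_1$-ball. It is separable for $k\le2$ and LP-complete for $k\ge3$.
- Uncapacitated transport of vectors, with cost measured in a rational polyhedral norm, is LP-complete unless the unit ball is a cross-polytope.

## 4 Integer Flows

In this section the functions in $\Gamma$ have finite domains in $\mathbb Z^r$ and need not be convex.

**Definition 4.1** *$\Gamma$ is* lattice separable *if there are linearly independent $v_1,\dots,v_k\in\mathbb Z^r$ with the following property. Every $\varphi\in\Gamma$ has a domain of the form $\{s+\sum_it_iv_i: t_i\in\{0,\dots,n_i\}\}$, and on this domain it equals a constant plus a sum of convex functions of the individual $t_i$. Here $s$ and the $n_i\ge0$ may depend on $\varphi$.*

The edges of the convex envelope no longer suffice, since the envelope hides holes and non-convex values. We expose these by placing arcs in series. A *chain function* is a function with nonempty domain of the form
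$$\psi(f)=\sum_{j=1}^J\varphi_j(\kappa_j+\varepsilon_jf)-y\cdot f+\text{constant},\tag{4}$$
where $J\ge1$, $\varphi_j\in\Gamma$, $\kappa_j\in\mathbb Z^r$, $\varepsilon_j=\pm1$ and $y\in\mathbb Q^r$. Chain functions are closed under integer translation, reflection, addition of rational linear functions, and sums with nonempty domain.

A vector $v\ne0$ is a *switch* if some chain function has exactly the two minimisers $0$ and $v$. Then $-v$ is also a switch. Every switch is a difference of two points in the domain of a member of $\Gamma$, so there are finitely many. Let $v_1,\dots,v_k$ contain one switch from each opposite pair.

**Lemma 4.2** *If $v_1,\dots,v_k$ are linearly dependent, then IFlow($\Gamma$) is NP-hard, even with all $c_e=1$.*

*Proof.* An integer dependence gives a nonempty list of switches, repetitions allowed, that sums to zero and contains no opposite pair. Let $\delta_1,\dots,\delta_q$ be a shortest such list. Then $q\ge3$, and no proper nonempty sublist sums to zero. Let $\psi_i$ be a chain function with minimum $0$ and minimisers $0$ and $\delta_i$.

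A path with $J$ arcs realises the sum in (4). Orient arc $j$ forwards or backwards according to $\varepsilon_j$, and give it the function $\varphi_j$. Give the node after arc $j<J$ the supply $\varepsilon_{j+1}\kappa_{j+1}-\varepsilon_j\kappa_j$. Conservation then says that the net forward flow on arc $j$ is $\varepsilon_j\kappa_j+f$ for a common vector $f$.

Given a three-dimensional matching instance, replace each leg of class $i$ in its hub network of order $q$ by the path for $\psi_i$. Let $f_{ih}$ be the common vector of the path ending at $h$. Absorb the constants $\varepsilon_1\kappa_1$ and $\varepsilon_J\kappa_J$ into the supplies of the terminals and hubs, chosen so that the remaining conservation constraints are
$$\sum_{h\in R}f_{ih}=\delta_i\quad(R\in\mathcal R_i),\qquad\sum_if_{ih}=0\quad(h\in H).$$

The linear terms in (4) sum to a constant over each class. So a feasible flow costs $Z+\sum\psi_i(f_{ih})$ for a computable number $Z$. It costs exactly $Z$ if and only if $f_{ih}\in\{0,\delta_i\}$ throughout. In that case each hub uses all its legs or none, and each terminal uses exactly one. Such flows correspond exactly to the matchings. □

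**Lemma 4.3** *If $v_1,\dots,v_k$ are linearly independent, then $\Gamma$ is lattice separable.*

*Proof.* Suppose first that the minimisers of a chain function $\psi$ form a collinear set $X=\{x_0,\dots,x_n\}$, listed in order, with $n\ge1$. For $j\ge1$, the chain function $\psi(f)+\psi(x_0+x_j-f)$ has the set of minimisers
$$X_j=X\cap(x_0+x_j-X).$$
This set contains $x_0$ and $x_j$ and lies between them. Taking $j=1$ shows that $v=x_1-x_0$ is a switch.

The same argument shows that the first two points of $X_j$ differ by a switch. This switch is a positive multiple of $v$, so by independence it equals $v$. Hence $x_0+v\in X_j$, which means $x_j-v\in X$. As this holds for all $j\ge1$, the set $X$ is an arithmetic progression with difference $v$.

Now let $\psi$ be any chain function and $\hat\psi$ its lower convex envelope. Expose an edge of $\hat\psi$ by a linear term and apply the preceding argument. The edge is parallel to some $v_i$, and $\psi=\hat\psi$ along a progression with difference $v_i$ from one end of the edge to the other.

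By Lemma 3.1, $\hat\psi$ is separable in a basis extending $v_1,\dots,v_k$. Its domain is therefore a box, and each side of this box is a union of edges of $\hat\psi$. We have proved:

$(*)$ *The domain of $\hat\psi$ is a box whose sides are integer multiples of the $v_i$. We have $\psi=\hat\psi$ at its corners, and at all points of a side reached from a corner by steps $\pm v_i$.*

Fix $\varphi\in\Gamma$, and translate it so that its box is $\sum_i[0,n_i]v_i$. For a point $t=\sum_it_iv_i$ in its domain, consider
$$\psi(f)=\varphi(f)+\varphi(t-f).$$
The domain of $\psi$ lies in $\sum_i[0,t_i]v_i$ and contains $0$ and $t$. So this is the box of $\hat\psi$. By $(*)$ the $t_i$ are integers, and lowering one coordinate of $t$ to any nonnegative integer stays in the domain of $\varphi$. Starting from the top corner, we find that the domain of $\varphi$ is exactly the set required in Definition 4.1.

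On the corners, $\psi$ agrees with the separable function $\hat\psi$. Thus there are numbers $\gamma_i$ with
$$\psi\Big(\sum_{i\in I}t_iv_i\Big)=\psi(0)+\sum_{i\in I}\gamma_i\qquad\text{for all }I.$$
The symmetry $\psi(f)=\psi(t-f)$ gives $\sum_i\gamma_i=0$ for $I=\emptyset$, and then $\gamma_i=0$ for $I=\{i\}$. Therefore
$$\varphi(t_iv_i)+\varphi(t-t_iv_i)=\varphi(0)+\varphi(t).$$
Induction on the number of nonzero coordinates yields $\varphi(t)-\varphi(0)=\sum_i(\varphi(t_iv_i)-\varphi(0))$. Each summand is convex in $t_i$, by $(*)$ applied to $\varphi$. □

**Theorem 4.4** *Let $\Gamma$ be a finite set of functions $\mathbb Z^r\to\mathbb Q\cup\{\infty\}$ with finite nonempty domains. If $\Gamma$ is lattice separable, then IFlow($\Gamma$) reduces to at most $r$ minimum cost flow problems. Otherwise it is NP-hard.*

*Proof.* In the first case, send the base point $s$ of its function along each arc. The remaining supplies must be integer combinations of the $v_i$, or the instance is infeasible. Their coordinates define independent single-commodity problems with convex costs and integer breakpoints, and these have integer optima. The second case follows from Lemmas 4.2 and 4.3. □

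## 5 Classifying LPA

The hub network has supplies in every coordinate, whereas LPA has no aircraft supplies. Section 5.1 closes the network into a circulation. Section 5.2 chooses costs that enforce the desired load on each arc, although these costs do not depend on the load.

### 5.1 Loading Configuration Graphs

**Theorem 5.1** *If $P$ is affinely independent, feasibility in loading configuration graphs over $P$ reduces to $|P|\le d$ single-commodity flow problems. Otherwise it is LP-complete (with all costs and $Z$ equal to zero).*

*Proof.* If the vectors $(1,p)$ are linearly independent, each $(0,\beta_i)$ has at most one representation in terms of them. Its coefficients are the supplies of one flow problem per load.

Otherwise take a minimal dependence
$$\sum_{i=1}^q\alpha_i(1,p_i)=0\tag{5}$$
with nonzero integers $\alpha_i$. Here $q\ge3$. For each $i$ choose a load $p_i'\ne p_i$.

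Take the hub network of order $q$ for the system of Lemma 2.3, and add two nodes $\sigma$ and $\tau$. The legs of class $i$ have load $p_i$.

- If $\alpha_i>0$, these legs point towards the hubs, and each terminal of class $i$ has an arc from $\sigma$ with load $p'_i$.
- If $\alpha_i<0$, they point away from the hubs, and each terminal of class $i$ has an arc to $\tau$ with load $p'_i$.

Finally add a *return path* of constant length from $\tau$ to $\sigma$, with arbitrary designated loads.

Hubs have supply zero, and terminal $(i,R)$ has supply $\alpha_it_R(p_i-p_i')$. To define the other supplies, put $|\alpha_i|t_R$ flights on the extra arc at each terminal $(i,R)$, and $\frac12|H|\sum_{\alpha_i>0}\alpha_i$ flights on the return path. Since $\sum_i\alpha_i=0$, the aircraft balance at all nodes of the return path, including $\sigma$ and $\tau$. Give these nodes the cargo supplies that balance these flights.

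A solution $z$ completes this to a feasible plan, with $|\alpha_i|z_h$ flights on the leg of class $i$ at $h$.

Conversely, take a plan with total violation $\eta$, and write its leg flows as $|\alpha_i|\zeta_{ih}$. The vectors $(1,p_i)$ and $(1,p'_i)$ are independent. So the terminal constraints give
$$\sum_{(i,R)}\Big|\sum_{h\in R}\zeta_{ih}-t_R\Big|=O(\eta).$$
As in Lemma 3.2, minimality of (5) and the hub constraints give $\sum_{i,h}|\zeta_{ih}-\zeta_{1h}|=O(\eta)$. Hence $z_h=\zeta_{1h}$ has error $O(\eta)$. □

### 5.2 Costs That Select the Loads

**Lemma 5.2** *Suppose $\operatorname{conv}P$ is not a simplex. Then LPA is LP-complete. If moreover $\operatorname{conv}P$ is not centrally symmetric, this holds even for symmetric costs.*

*Proof.* Translate $P$ so that $0\in P$. Put
$$\rho(y)=\max_{p\in P}p\cdot y\ge0,\qquad\omega(y)=\rho(y)-\rho(-y).$$
Call $y$ *generic* if the numbers $p\cdot y$, $p\in P$, are distinct, and let $p(y)$ be the maximiser. Then $p(y)\ne p(-y)$.

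Choose the dependence (5) among the vertices of $\operatorname{conv}P$. Choose generic rational $y_i$ with $p(y_i)=p_i$, and put $p'_i=p(-y_i)$.

We assign a position $Y_j$ to every node $j$ of the network in Theorem 5.1. The hubs, $\sigma$ and $\tau$ have position $0$. Terminals of class $i$ have position $\operatorname{sign}(\alpha_i)y_i$. Along the return path, the differences $Y_j-Y_k$ over the arcs $(j,k)$ run $J$ times through three generic rational vectors $g_1,g_2,g_3$ with sum zero. We designate the load $p(Y_j-Y_k)$ on each arc of this path. By construction, the designated load is then $p(Y_j-Y_k)$ on every arc of the network.

For node numbers $U_j$ to be chosen, set
$$c_{jk}=U_j-U_k+\rho(Y_j-Y_k).$$
The reduced cost of a flight from $j$ to $k$ with load $p$ is $c_{jk}-(U_j-U_k)-p\cdot(Y_j-Y_k)$. It is zero for the designated load and positive for all others. For general costs we take $U=0$, $J=1$ and any admissible $g_1,g_2,g_3$.

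For symmetric costs we add all reverse arcs. Every flight on the reverse of $(j,k)$ has positive reduced cost provided that
$$2(U_j-U_k)+\omega(Y_j-Y_k)>0.\tag{6}$$
This inequality also implies $c_{jk}>0$.

The function $\omega$ is odd and continuous. If it were additive, it would equal $2o\cdot y$ for some $o$, and $\operatorname{conv}P$ would be symmetric about $o$. So there are $g_1+g_2+g_3=0$ with $\Omega=\omega(g_1)+\omega(g_2)+\omega(g_3)\ne0$. After negating and perturbing them if necessary, they are generic and rational, and $\Omega>0$.

Choose an integer $K>\max_i|\omega(y_i)|$. Give $U$ the values $2K$, $K$, $0$, $-K$, $-2K$ on $\sigma$, the terminals with $\alpha_i>0$, the hubs, the other terminals and $\tau$, respectively. Then (6) holds off the return path. Along that path, the left-hand sides of (6) sum to $J\Omega-8K$. Choose $J$ to make this positive, and choose the interior values of $U$ to make all summands equal. Now (6) holds everywhere.

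In both cases $U$ and $Y$ take finitely many values, depending only on $P$. A feasible plan costs $Z=\sum_jY_j\cdot\beta_j$ plus its total reduced cost, which proves (a). A plan as in (b) has total reduced cost $O(\eta)$, and so contains only $O(\eta)$ undesignated flights. Delete these and apply the proof of Theorem 5.1. □

**Lemma 5.3** *Suppose $\operatorname{conv}P$ is symmetric about $0$, and let $\|\cdot\|$ be the norm on its span with this unit ball. Then LPA with symmetric costs is equivalent to problem (1) for the function $\|\cdot\|$, with one arc for each pair of opposite arcs.*

*Proof.* Given a plan, let $f_e$ be the net cargo it moves along such a pair. Then $\|f_e\|$ is at most the number of flights on the pair, and the violation of conservation does not increase. Conversely, given $f_e\ne0$, send $\|f_e\|/2$ flights in each direction, with average loads $f_e/\|f_e\|$ forwards and $-f_e/\|f_e\|$ backwards. The aircraft balance, and the cost is $c_e\|f_e\|$. □

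**Theorem 5.4** *For fixed $P$, LPA reduces to at most $d$ minimum cost flow problems if $\operatorname{conv}P$ is a simplex, and is LP-complete otherwise. With symmetric costs, it reduces to at most $d$ such problems if $\operatorname{conv}P$ is a simplex or a cross-polytope, and is LP-complete otherwise.*

*Proof.* Any flight can be replaced, at equal cost, by a convex combination of flights whose loads are vertices. For a simplex the problem then splits as in Theorem 5.1.

Lemma 5.2 covers every other case except symmetric costs with a centrally symmetric hull. There we use Lemma 5.3 and Theorem 3.3. The edges of the norm are the rays through the vertices of its unit ball, and their directions are independent exactly when that ball is a cross-polytope. □

## 6 Classifying IPA

In Section 6.1 we solve IPA for crosses. In Section 6.2 we show that no further nontrivial easy case exists unless P = NP.

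### 6.1 Flows and a $T$-Join

Let $P$ be a cross, translated so that $o=0$, and let the costs be symmetric. A feasible integer plan requires $\beta_i=\sum_j\gamma_{ij}v_j$ with integers $\gamma_{ij}$. Let $T$ be the set of sites $i$ with $\sum_j\gamma_{ij}$ odd. Let $W_j$ be the minimum cost of an uncapacitated single-commodity flow with supplies $\gamma_{ij}$.

A *$T$-join* is an edge set whose nodes of odd degree are exactly $T$. Let $W_0$ be the minimum cost of one. By Edmonds and Johnson [EJ73], a minimum $T$-join can be found in polynomial time. Moreover, $W_0$ equals the minimum cost of a nonnegative edge vector that has value at least $1$ on every cut $\delta(S)$ with $|S\cap T|$ odd.

**Lemma 6.1** *For a cross and symmetric costs, IPA is solvable in polynomial time. If it is feasible, its optimum is $W_0+W_1+\dots+W_k$. This is also the optimum of LPA strengthened by the valid inequalities*
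$$\sum_{e\in\delta^{\rm in}(S)\cup\delta^{\rm out}(S)}x_{eo}\ge1\qquad(|S\cap T|\text{ odd}).\tag{7}$$

*Proof.* A flight with load $\pm v_j$ moves one unit of coordinate $j$ along its edge, in one direction or the other. So in any fractional plan these flights cost at least $W_j$.

In an integer plan, an even number of flights is incident with each site $i$. The number of those with nonzero load is congruent to $\sum_j\gamma_{ij}$ modulo $2$. Hence the flights with load $o$ have odd degree exactly at $T$. This proves that (7) is valid, and (7) forces these flights to cost at least $W_0$. It also shows that the instance is infeasible if $o\notin P$ and $T\ne\emptyset$.

In the remaining case, take $k$ optimal integer flows. If one of them does not exist, the instance is infeasible. Otherwise every connected component contains an even number of sites of $T$, so there is a minimum $T$-join. Form a multigraph from its edges and from one edge for every unit of flow on an arc. All degrees are even, so the multigraph has an Eulerian orientation. We find one in polynomial time by first orienting pairs of parallel edges oppositely.

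Let each oriented edge be a flight. A unit of flow $j$ gets load $v_j$ if it is traversed in its own direction, and $-v_j$ otherwise. The edges of the $T$-join get load $o$. This plan is feasible and has the stated cost. □

### 6.2 Forcing a Single Flight

Assume $|P|\ge3$. Let $p^-$ and $p^+$ be the minimiser and maximiser of a generic linear function on $P$. The vector $p^+-p^-$ is a difference of two points of $P$ in only one way.

For $p\in P$, define a sequence $\lambda_1,\dots,\lambda_J$ of length $J=2|P|+1$ by listing $P$ twice, starting with $p^-,p^+$, and appending $p$. Every load occurs at most three times, and hence fewer than $J/2$ times.

A *corridor for $p$* is a path with $J$ links of unit cost, starting at a root node. Its last link is a bundle of edges from its last interior node to a set of hubs. The interior node after link $j$ has supply $\lambda_{j+1}-\lambda_j$.

**Lemma 6.2** *A feasible integer plan makes at least $J$ flights in a corridor. If it makes exactly $J$, then one aircraft traverses the corridor, either forwards with loads $\lambda_j$ or backwards with loads $p^++p^--\lambda_j$. The backward traversal is admissible if and only if the set $P$ is centrally symmetric.*

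*Proof.* Let $n_j$ be the number of flights on link $j$, counting both directions. Aircraft conservation gives all $n_j$ the same parity. Cargo conservation says that the net forward cargo on link $j$ is $\lambda_j+\theta$, for a vector $\theta$ independent of $j$.

Suppose the $n_j$ are even. Links with $n_j=0$ all have $\lambda_j=-\theta$, so there are fewer than $J/2$ of them. Hence $\sum n_j>J$.

If the $n_j$ are odd, then $\sum n_j\ge J$, and equality means one flight per link. By aircraft conservation these flights all have the same direction. The loads on the first two links differ by $p^+-p^-$, which determines them and hence determines $\theta$. This gives the two stated sequences. The second lies in $P$ exactly when $P=p^++p^--P$. A centre of symmetry of $P$ must be $(p^++p^-)/2$, so the last claim follows. □

**Theorem 6.3** *For fixed $P$, IPA is polynomial if $P$ is affinely independent, and NP-hard otherwise. With symmetric costs, it is polynomial if $P$ is affinely independent or a cross, and NP-hard otherwise. The hardness holds for unit arc costs and polynomially bounded supplies.*

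*Proof.* For affinely independent $P$ the problem splits into one flow problem per load, whose supplies must be integers. Crosses are covered by Lemma 6.1. In all other cases $|P|\ge3$.

Given a three-dimensional matching instance, take its hub network of an order $q$ specified below. Extend each terminal and its legs to a corridor from a common root. Hubs have supply zero. We ask for a plan of cost $J$ times the number of corridors. By Lemma 6.2, in such a plan every corridor is traversed once and meets exactly one of its hubs.

*Case 1: $P$ is affinely dependent, and either general costs are allowed or $P$ is not centrally symmetric.* Take a shortest nonempty list of vectors $\delta_i=\pm(1,p_i)$, $i=1,\dots,q$, that sums to zero and contains no opposite pair. Then $q\ge3$, the two signs occur equally often, and no proper nonempty sublist sums to zero.

If $\delta_i$ has a plus sign, class $i$ uses corridors for $p_i$. If it has a minus sign, class $i$ uses these corridors with all supplies negated, which reverses every flight in Lemma 6.2. The root has supply zero.

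The unwanted direction of traversal is excluded by Lemma 6.2 if $P$ is not centrally symmetric, and by omitting the reverse arcs if general costs are allowed. Each corridor of class $i$ thus delivers $\delta_i$ to one hub. A hub is balanced exactly when it is met by all its corridors or by none. The root is balanced, because equally many aircraft leave and enter it, all with load $p^-$. So the required plan exists if and only if a matching exists.

*Case 2: the costs are symmetric, and $P$ is centrally symmetric but not a cross.* Translate its centre to $0$. The nonzero points of $P$, one from each opposite pair, are linearly dependent. After changing signs, a minimal dependence has the form $\sum_j\alpha_jv_j=0$ with $v_j\in P$ and positive integers $\alpha_j$ whose greatest common divisor is $1$. No two of the $v_j$ are opposite, so $\sum_j\alpha_j\ge3$.

Form a list $p_1,\dots,p_q$ containing $v_j$ exactly $\alpha_j$ times if $\sum_j\alpha_j$ is even, and $2\alpha_j$ times otherwise. Then $q$ is even. The multiplicity vector of a sublist with sum zero is an integer multiple of $\alpha$. Hence such a sublist of even length is empty or the whole list.

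Let class $i$ use corridors for $p_i$. Give the root the supply $p^-$ times the number of corridors. This is an integer vector, since that number is even and $2p^-=p^--p^+$.

In either direction of traversal, a corridor takes net cargo $p^-$ from the root and delivers net cargo $p_i$ to its hub. Aircraft conservation makes the number of corridors meeting a hub even. So again every hub is met by all its corridors or by none, and we obtain a matching.

Conversely, a matching selects a subgraph in which all degrees are even. Take an Eulerian orientation, and load each corridor as in Lemma 6.2 according to its direction. This is a feasible plan of the required cost. □

In the setting of [VAK97], the empty aircraft and the preferred configurations carrying a single item already give $d$ linearly independent vectors. Hence admitting any further configuration makes IPA with general costs NP-hard.

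## 7 Consequences for Combinatorial Algorithms

In the easy cases, the classical flow algorithms apply after a change of basis. In the LP-complete cases, an almost linear time algorithm of high accuracy would give one for all systems (2). There is also an unconditional obstruction to algorithms that compute as augmenting path, preflow-push and scaling methods do.

**Corollary 7.1** *In each LP-complete case of Theorems 3.3, 5.1 and 5.4, no algorithm finds exact optimal flows if it forms its numbers from the input and integer constants using only addition, subtraction, multiplication, comparison, rounding to integers, and division by integers polynomially bounded in the number of arcs.*

*Proof.* Apply the reduction to the equation $\pi w=1$, where $\pi$ is a large prime. The instance has $O(\log\pi)$ arcs, and its data have bounded denominators. In an optimal flow, $w=1/\pi$ is an affine function of the flow on one leg, with rational coefficients independent of $\pi$. So some flow value has a denominator divisible by $\pi$. Since $\pi$ is exponential in the number of arcs, the permitted operations cannot produce such a number. □

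For a fixed set of loads, the algorithm of Tardos [Tar86] is strongly polynomial. If the loads are part of the input, then one cargo type already captures the whole question of strongly polynomial linear programming.

**Theorem 7.2** *Consider feasibility in loading configuration graphs with $d=2$, where the loads are part of the input and written in binary. This problem has a strongly polynomial algorithm if and only if linear programming has one.*

*Proof.* The problem is a linear program, which gives one direction. For the other, bring a linear program into the form (2), scaling its variables by the product of the nonzero row norms. Apply the copying step of Lemma 2.3 directly to $Aw=a$, without binary expansion. Each nonzero entry gives a pair $x^s,\bar x^s$, whose *weight* $\mu$ is the absolute value of that entry. The rows of $\mathcal R_3$ now prescribe weighted sums. If one of these prescribed sums is negative, the system is infeasible.

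Let $Q$ be the product of $1+\mu$ over all pairs. Give a hub of weight $\mu$ three legs:

- an incoming leg of class 2 with load $0$;
- an incoming leg of class 3 with load $Q$;
- an outgoing leg of class 1 with load $Q\mu/(1+\mu)$.

Conservation says precisely that these legs carry $z$, $\mu z$ and $(1+\mu)z$ flights for some $z\ge0$.

All legs at one terminal have the same load. So the construction of Theorem 5.1 can prescribe their total flow. We prescribe $1+\mu$ in class 1, the value $1$ in class 2, and the weighted right-hand side in class 3. The incoming totals and the outgoing totals both sum to $\sum(1+\mu)$, so the return path balances the aircraft. The graph has a feasible plan exactly when (2) is solvable, and $w$ can be read from the legs of class 2. The number of arithmetic operations is polynomial in the dimensions, and all numbers have polynomial size. □

Our classification lets the network grow and allows supplies at all nodes, so it does not describe instances with a bounded number of sites. It also leaves open non-polyhedral costs, and integer cost functions with infinite domains other than those of IPA. Lemma 6.1 indicates that parity will have to play a part in the latter.
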